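\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of propagation of chaos in locally Lipschitz multipopulation networks with a unique mean-field solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Baladron, Fasoli, Faugeras and Touboul considered multipopulation networks of diffusions with locally Lipschitz dynamics of monotone growth, and with Lipschitz interactions bounded in the presynaptic variable. They stated that the mean-field equation is well-posed and that chaos propagates. In this generality both statements are false. We exhibit a network satisfying all their assumptions whose mean-field equation has several solutions and whose neurons remain correlated in the limit.

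We give a short proof of the corrected statement. Take independent, square-integrable initial conditions, identically distributed within each population. Under the original assumptions the mean-field equation has a strong solution, and the empirical measures approach the set of solution laws as the populations grow. Whenever the solution is unique, convergence and propagation of chaos hold as originally stated. All this follows from tightness and one comparison inequality, without iteration on laws, truncated coefficients or martingale problems. An additional one-sided Lipschitz condition yields uniqueness and the classical rate of convergence.

\medskip\noindent
{\bf AMS subject classification:} 60K35, 60H10, 60B10, 92B20.

\smallskip\noindent
{\bf Keywords and phrases:} Mean-field limits, propagation of chaos, McKean-Vlasov equations, non-uniqueness, FitzHugh-Nagumo neurons.

\section{Introduction}

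A cortical area contains too many noisy, nonlinear cells for them to be followed one at a time. A mean-field description replaces each population by one typical neuron, which feels the others only through their probability distribution. It is justified when the network propagates chaos, that is, when any fixed number of neurons become independent copies of these typical neurons as the network grows.

\medskip

For globally Lipschitz coefficients this is the theory of McKean \cite{mckean} and Sznitman \cite{sznitman}. Neuron models are usually only locally Lipschitz. Baladron, Fasoli, Faugeras and Touboul therefore proposed four assumptions, (H1)--(H4) below, under which they stated that the mean-field equation has a unique solution \cite[Theorem 2]{bfft} and that the network converges to it and propagates chaos \cite[Theorem 4]{bfft}. Bossy, Faugeras and Talay \cite{bft} later reported an error in the localization argument. They also recalled Scheutzow's discovery \cite{scheutzow} that local Lipschitz continuity does not give uniqueness for such equations, and they gave a new proof for specific neuron models.

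\medskip

We return here to the general statement. It cannot be proved as printed, because it is false. However, all that the convergence theorem lacks is the uniqueness which its wording presupposes. For independent, square-integrable initial conditions whose law depends only on the population, our results are the following.
\begin{enumerate}
\item Under (H1)--(H4), the mean-field equation has a strong solution, and the empirical measures of the network approach the set of solution laws (Theorem~\ref{thm:exist}).
\item Under (H1)--(H4), if the solution is unique, the network converges to it and propagates chaos (Theorem~\ref{thm:chaos}).
\item A further one-sided Lipschitz condition (H5) gives uniqueness and the mean square rate announced in \cite[Appendix A]{bfft}.
\item Under (H1)--(H4) alone, uniqueness, convergence to a mean-field solution and propagation of chaos can all fail (Proposition~\ref{prop:counter}).
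\end{enumerate}
The simplification lies in the first two items, which have a common proof. We compare the network with independent neurons that receive an \emph{arbitrary} deterministic input $\nu$. We then choose for $\nu$ a measure near which the empirical measure is found with non-vanishing probability. The comparison forces $\nu$ to solve the mean-field equation, and the same comparison then gives convergence.

Section~\ref{sec:models} presents the networks and the earlier methods. The main proof is in Section~\ref{sec:mf}, the counterexample in Section~\ref{sec:counter}, and a discussion in Section~\ref{sec:disc}. The two consequences of (H5), which follow classical lines, are proved in Appendix~\ref{app}.

\section{Conductance-based networks}\label{sec:models}

There are $P$ populations. A neuron is a pair $i=(\alpha,n)$ with $1\le\alpha\le P$ and $n\ge1$, and $p(i)=\alpha$ is its population. The network of size $N=N_1+\dots+N_P$ contains the first $N_\gamma\ge1$ neurons of each population $\gamma$. We write $\av{a^j}_\gamma$ for the average of $a^j$ over these $N_\gamma$ neurons $j$. Throughout, $N_{\min}=\min_\gamma N_\gamma$ tends to infinity with $N$.

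\subsection{FitzHugh-Nagumo neurons with chemical synapses}

A motivating example from \cite{bfft} describes neuron $i$ of population $\alpha$ by a potential $V^i$, a recovery variable $w^i$ and a fraction $y^i\in[0,1]$ of open synaptic channels:
\begin{equation}\label{eq:FN}
\begin{aligned}
dV^i&=\big(V^i-\tfrac13(V^i)^3-w^i+I_\alpha(t)\big)dt+\sigma_\alpha\,dW^{i,V}\\
&\qquad+\sum_{\gamma}(V^i-V^\alpha_{\rm rev})\av{y^j}_\gamma\big(\bar J_{\alpha\gamma}\,dt+\sigma^J_{\alpha\gamma}\,dB^{i\gamma}\big),\\
dw^i&=c_\alpha(V^i+a_\alpha-b_\alpha w^i)\,dt,\\
dy^i&=\big(a_r^\alpha S_\alpha(V^i)(1-y^i)-a_d^\alpha y^i\big)dt+\sqrt{a_r^\alpha S_\alpha(V^i)(1-y^i)+a_d^\alpha y^i}\;\chi(y^i)\,dW^{i,y}.
\end{aligned}
\end{equation}
Here $I_\alpha$ is bounded and measurable, $S_\alpha$ is a positive logistic function, $a_r^\alpha,a_d^\alpha>0$, and $\chi$ is a Lipschitz function on $\R$ that vanishes outside $(0,1)$.

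\subsection{The general network and its mean-field equation}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries independent Brownian motions $W^i$, $B^{i\gamma}$ of fixed finite dimensions, and independent $\mathcal F_0$-measurable initial conditions $\xi^i\in\R^d$. The $\xi^i$ are square integrable and their law depends only on $p(i)$. The network equations on $[0,T]$ are, with $\alpha=p(i)$ and $X^{i,N}_0=\xi^i$,
\begin{multline}\label{eq:net}
dX^{i,N}_t=f_\alpha(t,X^{i,N}_t)\,dt+g_\alpha(t,X^{i,N}_t)\,dW^i_t\\
+\sum_{\gamma}\av{b_{\alpha\gamma}(X^{i,N}_t,X^{j,N}_t)}_\gamma dt+\sum_{\gamma}\av{\beta_{\alpha\gamma}(X^{i,N}_t,X^{j,N}_t)}_\gamma dB^{i\gamma}_t .
\end{multline}
The mean-field equation uses the initial condition and the noises of one neuron from each population:
\begin{multline}\label{eq:mfe}
d\bar X^\alpha_t=f_\alpha(t,\bar X^\alpha_t)\,dt+g_\alpha(t,\bar X^\alpha_t)\,dW^\alpha_t\\
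+\sum_{\gamma}\Big(\int b_{\alpha\gamma}(\bar X^\alpha_t,z)\,m^\gamma_t(dz)\Big)dt+\sum_{\gamma}\Big(\int\beta_{\alpha\gamma}(\bar X^\alpha_t,z)\,m^\gamma_t(dz)\Big)dB^{\alpha\gamma}_t ,
\end{multline}
where $m^\gamma$ is the law of the path $\bar X^\gamma$ and $m^\gamma_t$ is its marginal at time $t$.

\subsection{Earlier proofs: a brief survey}

The \emph{coupling method} \cite{sznitman} first constructs the mean-field solution by an iteration on laws. It then drives the network and independent copies of that solution by the same noises. It is applied under one-sided Lipschitz conditions in \cite{bft,des}, and with exponential moments and local Lipschitz constants of controlled growth in \cite{bcc,erny}. For globally Lipschitz coefficients, Haji-Ali, Hoel and Tempone \cite{hht} avoid the iteration by constructing the solution from the particle system. These arguments need quantitative control of the coefficients at infinity, which (H1)--(H4) do not provide.

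The \emph{compactness method} \cite{oelschlager,gartner}, used recently in \cite{hll}, is the closest to our result, and the principle that uniqueness implies propagation of chaos comes from it. One proves that the empirical measures are tight, passes to the limit in a nonlinear martingale problem or Fokker-Planck equation, and returns from that weak formulation to the stochastic equation. We keep its tightness step, and replace the other steps by the synchronous coupling of the first method, applied before any solution is known.

Viewing the empirical measure as an exact or approximate fixed point is also an old idea. Tanaka \cite{tanaka} does so pathwise for additive noise, and Holding \cite{holding} uses a law of large numbers that is uniform over a class of inputs. We shall need the law of large numbers for only one input at a time.

\section{The mean-field limit}\label{sec:mf}

\subsection{Setting and assumptions}\label{sec:setting}

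We write $|\cdot|$ for the Euclidean norm of vectors and matrices. All coefficients are Borel, and $\Theta$ stands for any of the kernels $b_{\alpha\gamma}$, $\beta_{\alpha\gamma}$. The assumptions of \cite{bfft} are that, for some constant $K$:
\begin{enumerate}
\item[(H1)] $f_\alpha(t,\cdot)$ and $g_\alpha(t,\cdot)$ are locally Lipschitz, uniformly in $t\in[0,T]$;
\item[(H2)] each $\Theta$ is globally Lipschitz;
\item[(H3)] $|\Theta(x,z)|\le K(1+|x|)$;
\item[(H4)] $x\cdot f_\alpha(t,x)+\frac12|g_\alpha(t,x)|^2\le K(1+|x|^2)$.
\end{enumerate}
Except for the rate, we use only the following consequence of (H2) and (H3), in which $K$ may be larger. It implies (H3) in turn.
\begin{enumerate}
\item[(H2$'$)] $|\Theta(x,z)-\Theta(y,z')|\le K|x-y|+K(1+|y|)\,(|z-z'|\wedge1)$.
\end{enumerate}
The next condition is assumed only where we say so.
\begin{enumerate}
\item[(H5)] $(x-y)\cdot\big(f_\alpha(t,x)-f_\alpha(t,y)\big)+|g_\alpha(t,x)-g_\alpha(t,y)|^2\le K|x-y|^2$.
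\end{enumerate}
Constants $C$ depend only on $T$, the coefficients and the initial laws. Constants $C_R$ may also depend on $R$. Both may change from line to line.

\paragraph{Inputs.} Let $\C=C([0,T];\R^d)$ with the supremum norm $\|\cdot\|$. An \emph{input} is a $P$-tuple $\nu=(\nu^\gamma)$ of probability measures on $\C$. On the set $\M$ of inputs we use the bounded Lipschitz distance
\[
\rho(\mu,\nu)=\sum_\gamma\sup\Big\{\int h\,d(\mu^\gamma-\nu^\gamma)\ :\ |h(x)-h(y)|\le\|x-y\|\wedge1\text{ for all }x,y\in\C\Big\}\le P .
\]
It metrizes weak convergence and makes $\M$ a Polish space \cite[Chapter 11]{dudley}. Set
\begin{align*}
F_\alpha(t,x,\nu)&=f_\alpha(t,x)+\sum_\gamma\int b_{\alpha\gamma}(x,z)\,\nu^\gamma_t(dz),\\
G_\alpha(t,x,\nu)&=\Big(g_\alpha(t,x),\ \int\beta_{\alpha1}(x,z)\,\nu^1_t(dz),\ \dots,\ \int\beta_{\alpha P}(x,z)\,\nu^P_t(dz)\Big),
\end{align*}
and stack the noises of neuron $i$ into $\bW^i=(W^i,B^{i1},\dots,B^{iP})$. By (H3) and (H4),
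\begin{equation}\label{eq:growth}
2x\cdot F_\alpha(t,x,\nu)+|G_\alpha(t,x,\nu)|^2\le C(1+|x|^2).
\end{equation}
By (H1) and (H2$'$), for $|x|,|y|\le R$,
\begin{equation}\label{eq:local}
|F_\alpha(t,x,\mu)-F_\alpha(t,y,\nu)|+|G_\alpha(t,x,\mu)-G_\alpha(t,y,\nu)|\le C_R\big(|x-y|+\rho(\mu,\nu)\big).
\end{equation}
Moreover $|F_\alpha|+|G_\alpha|\le C_R$ for $|x|\le R$. Indeed, \eqref{eq:growth} at $x=0$ bounds $G_\alpha(t,0,\nu)$, and \eqref{eq:growth} on the unit sphere, combined with \eqref{eq:local}, bounds $F_\alpha(t,0,\nu)$.

\paragraph{One equation for both systems.} Neuron $i$ with input $\nu$ obeys
\begin{equation}\label{eq:one}
dY_t=F_{p(i)}(t,Y_t,\nu)\,dt+G_{p(i)}(t,Y_t,\nu)\,d\bW^i_t,\qquad Y_0=\xi^i .
\end{equation}
The network \eqref{eq:net} is this equation with the random input $\mu^N=\big(\av{\delta_{X^{j,N}}}_\gamma\big)_{\gamma\le P}$. Its coefficients are adapted, since at time $t$ they involve only the time-$t$ marginals.

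We use the textbook theorem on ordinary It\^o equations. If the coefficients are locally Lipschitz uniformly in time and satisfy a bound of the form \eqref{eq:growth}, then each square-integrable initial condition gives a pathwise unique strong solution on $[0,T]$, whose law is determined by the initial law (\cite[Chapter 2, Theorem 3.5]{mao}, \cite[Sections 5.2--5.3]{ks}). This applies to \eqref{eq:net}, viewed in $\R^{Nd}$. It also applies to \eqref{eq:one} for deterministic $\nu$, and we call that solution $Y^{i,\nu}$.

For fixed $\nu$ the processes $Y^{i,\nu}$ are independent, and those of population $\alpha$ have a common law $\Phi(\nu)^\alpha$. The solutions of \eqref{eq:mfe} are exactly the solutions of \eqref{eq:one} whose input lies in
\[
\Sol=\{\nu\in\M:\ \Phi(\nu)=\nu\}.
\]
Thus \eqref{eq:mfe} has a strong solution if $\Sol\ne\emptyset$. The solution is unique, pathwise or equivalently in law, if and only if $\Sol$ is a single point.

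\subsection{Existence of solutions and convergence of the network}

\begin{theorem}\label{thm:exist}
Assume {\rm(H1)--(H4)}, or only {\rm(H1), (H2$'$)} and {\rm(H4)}.
\begin{itemize}
\item[(i)] Equation \eqref{eq:mfe} has a strong solution on $[0,T]$, and $\E\,\rho(\mu^N,\Sol)\to0$ as $N\to\infty$.
\item[(ii)] If {\rm(H5)} also holds, the solution is unique.
\end{itemize}
\end{theorem}

We need two lemmas, both under (H1), (H2$'$) and (H4). The first is standard, and its last step is that of \cite[Proposition I.2.2]{sznitman}.

\begin{lemma}\label{lem:tight}
If $X$ is any of the processes $X^{i,N}$ or $Y^{i,\nu}$, then $\sup_{t\le T}\E|X_t|^2\le C$ and $\Prob(\|X\|\ge R)\le C/R^2$. The laws of the $\mu^N$ are tight on $\M$.
\end{lemma}

\begin{proof}
Let $\sigma=T\wedge\inf\{t:|X_t|\ge R\}$. It\^o's formula, \eqref{eq:growth} and Gronwall's lemma give $\E|X_{t\wedge\sigma}|^2\le C$. The two bounds follow by Fatou's lemma and Markov's inequality.

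Before $\sigma$ the coefficients are bounded by $C_R$, so $\E|X_{t\wedge\sigma}-X_{s\wedge\sigma}|^4\le C_R|t-s|^2$. There are only $P$ initial laws, so Kolmogorov's criterion shows that the stopped processes are tight in $\C$ for each $R$. Stopping changes $X$ with probability at most $C/R^2$. Hence the family of all $X^{i,N}$ is tight.

Choose compact sets $A_l\subset\C$ with $\Prob(X^{i,N}\notin A_l)\le4^{-l}$ for all $i$ and $N$. The set
\[
\{\nu\in\M:\ \nu^\gamma(A_l)\ge1-2^{-l}\text{ for all }\gamma\text{ and all }l>n\}
\]
is compact by Prokhorov's theorem. By Markov's inequality, $\mu^N$ lies outside it with probability at most $P\,2^{-n}$.
\end{proof}

The second lemma compares the network with independent neurons. It does not assume that $\nu\in\Sol$.

\begin{lemma}\label{lem:key}
Let $\nu\in\M$ and $R\ge1$. For every neuron $i$ of the network, almost surely,
\begin{equation}\label{eq:key}
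\|X^{i,N}-Y^{i,\nu}\|\wedge1\ \le\ \frac1R+\one_{\{\|Y^{i,\nu}\|\ge R\}}+C_R\,\rho(\mu^N,\nu)+M^i ,
\end{equation}
where the variables $M^i$, which depend on $N$, $\nu$ and $R$, are centered and pairwise uncorrelated, with $\E(M^i)^2\le C_R$.
\end{lemma}

\begin{proof}
Write $Y=Y^{i,\nu}$, $\Delta=X^{i,N}-Y$ and $d\Delta_t=\widehat F_t\,dt+\widehat G_t\,d\bW^i_t$. Let
\[
\tau=T\wedge\inf\{t:\ |Y_t|\ge R\ \text{ or }\ |\Delta_t|\ge1/R\}.
\]
Since $\Delta_0=0$, if $\|Y\|<R$ and $\|\Delta\|>1/R$ then $|\Delta_\tau|=1/R$. So in all cases
\begin{equation}\label{eq:cases}
\|\Delta\|\wedge1\le\frac1R+\one_{\{\|Y\|\ge R\}}+R^2|\Delta_\tau|^2 .
\end{equation}
For $t<\tau$ both processes lie in the ball of radius $R+1$. By \eqref{eq:local} and $\rho^2\le P\rho$, there is $\kappa=\kappa_R>0$ such that
\[
2\Delta_t\cdot\widehat F_t+|\widehat G_t|^2\le\kappa\big(|\Delta_t|^2+\rho(\mu^N,\nu)\big)\qquad\text{for }t<\tau .
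\]
Apply It\^o's formula to $e^{-\kappa t}|\Delta_t|^2$ and bound its $dt$ integral path by path:
\[
e^{-\kappa T}|\Delta_\tau|^2\le e^{-\kappa\tau}|\Delta_\tau|^2\le\rho(\mu^N,\nu)+2\int_0^\tau e^{-\kappa t}\Delta_t^{\top}\widehat G_t\,d\bW^i_t .
\]
Insert this in \eqref{eq:cases}, and let $M^i$ be $R^2e^{\kappa T}$ times the last term. The $M^i$ are integrals of adapted processes bounded by $C_R$ against independent Brownian motions, so they have the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We prove (i) here and (ii) in Appendix~\ref{app}. By Lemma~\ref{lem:tight}, every subsequence has a further subsequence along which the law of $\mu^N$ converges to a probability measure $\Pi$ on $\M$. Fix a point $\nu$ of the support of $\Pi$. We claim that $\nu\in\Sol$.

Let $\bar\mu^N=\big(\av{\delta_{Y^{j,\nu}}}_\gamma\big)_{\gamma\le P}$. The definition of $\rho$ gives
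\[
\rho(\nu,\Phi(\nu))\le\rho(\nu,\mu^N)+\sum_\gamma\av{\|X^{j,N}-Y^{j,\nu}\|\wedge1}_\gamma+\rho(\bar\mu^N,\Phi(\nu)).
\]
Averaging \eqref{eq:key} and using $\Prob(\|Y^{j,\nu}\|\ge R)\le C/R$, we obtain
\begin{equation}\label{eq:almost}
\rho(\nu,\Phi(\nu))\le\frac CR+C_R\,\rho(\mu^N,\nu)+\varepsilon_N\quad\text{a.s.},
\end{equation}
where
\[
\varepsilon_N=\rho(\bar\mu^N,\Phi(\nu))+\sum_\gamma\av{\one_{\{\|Y^{j,\nu}\|\ge R\}}-\Prob(\|Y^{j,\nu}\|\ge R)}_\gamma+\sum_\gamma\av{M^j}_\gamma .
\]
The first term tends to $0$ because the empirical measure of an i.i.d.\ sample in a separable metric space converges weakly, almost surely, to its law \cite[Theorem 11.4.1]{dudley}. The two sums have mean square at most $C_R/N_{\min}$. So $\varepsilon_N\to0$ in probability for fixed $R$.

Let $\eta>0$. Since $\nu$ is in the support of $\Pi$, along the subsequence
\[
\liminf\Prob\big(\rho(\mu^N,\nu)<\eta\big)\ge\Pi\{\mu:\rho(\mu,\nu)<\eta\}>0 .
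\]
For some $N$, therefore, $\rho(\mu^N,\nu)<\eta$ and $\varepsilon_N<\eta$ hold together with positive probability. The left side of \eqref{eq:almost} is deterministic, so it is at most $C/R+(C_R+1)\eta$. Letting $\eta\to0$ and then $R\to\infty$ proves the claim.

As $\M$ is separable, the support of $\Pi$ has mass one. Hence $\Sol\neq\emptyset$, and the bounded continuous function $\rho(\cdot,\Sol)$ has integral zero under every such $\Pi$. It follows that $\E\,\rho(\mu^N,\Sol)\to0$.
\end{proof}

The convergence theorem now follows by taking expectations in \eqref{eq:key} instead of averages.

\begin{theorem}\label{thm:chaos}
Assume {\rm(H1)--(H4)}, or only {\rm(H1), (H2$'$)} and {\rm(H4)}. Assume also that the solution of \eqref{eq:mfe} is unique. Write $\Sol=\{m\}$ and $\bar X^i=Y^{i,m}$.
\begin{itemize}
\item {\bf Convergence:} $\max_i\E\big[\|X^{i,N}-\bar X^i\|\wedge1\big]\to0$, the maximum being over the neurons of the network. In particular the law of $X^{i,N}$ converges weakly to $m^{p(i)}$.
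\item {\bf Propagation of chaos:} for distinct neurons $i_1,\dots,i_k$, the law of $(X^{i_1,N},\dots,X^{i_k,N})$ on $\C^k$ converges weakly to $m^{p(i_1)}\otimes\dots\otimes m^{p(i_k)}$.
\item {\bf Rate:} if {\rm(H2)} and {\rm(H5)} also hold, then $\max_i\E\|X^{i,N}-\bar X^i\|^2\le C/N_{\min}$. This is $O(1/N)$ when each $N_\gamma/N$ has a positive limit.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:key} with $\nu=m$ and Lemma~\ref{lem:tight},
\[
\max_i\E\big[\|X^{i,N}-\bar X^i\|\wedge1\big]\le\frac CR+C_R\,\E\,\rho(\mu^N,m).
\]
Let $N\to\infty$, using Theorem~\ref{thm:exist}(i), and then $R\to\infty$. This proves convergence. Consequently $(X^{i_1,N},\dots,X^{i_k,N})$ tends in probability to $(\bar X^{i_1},\dots,\bar X^{i_k})$, whose components are independent and have the stated laws. The rate is proved in Appendix~\ref{app}.
\end{proof}

\subsection{Back to the FitzHugh-Nagumo network}

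The synaptic kernel of \eqref{eq:FN} is not globally Lipschitz, but it does satisfy (H2$'$).

\begin{corollary}
For the network \eqref{eq:FN}, with initial conditions as in Section~\ref{sec:models} and $y^i_0\in[0,1]$, the mean-field equation has a unique solution with values in $\R^2\times[0,1]$ for each population. The convergence and propagation of chaos statements of Theorem~\ref{thm:chaos} hold.
\end{corollary}

\begin{proof}
In the coefficients, replace each $y$ by its projection $\hat y$ on $[0,1]$. Outside $(0,1)$ the noise on $y$ vanishes and its drift points inwards. So $y$ never leaves $[0,1]$, and the projection has no effect on the solutions.

The only nonzero component of each kernel is a multiple of $(V-V^\alpha_{\rm rev})\hat y'$, with $y'$ presynaptic, and this satisfies (H2$'$). The drift is globally Lipschitz apart from the decreasing term $-V^3/3$. On $\R\times(0,1)$ the expression under the square root is bounded, has bounded gradient and is at least $a_d^\alpha y$, while $|\chi(y)|\le Cy$. Hence $g_\alpha$ is globally Lipschitz. Thus (H1), (H4) and (H5) hold, and both theorems apply.
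\end{proof}

\section{A network that does not propagate chaos}\label{sec:counter}

We now show that uniqueness cannot be deduced from (H1)--(H4), and cannot be omitted from Theorem~\ref{thm:chaos}. The non-uniqueness phenomenon is Scheutzow's \cite{scheutzow}. His equations, $\dot X=f(X)+\E X$ and $\dot X=\E h(X)$ with $f,h$ locally Lipschitz (see also \cite{bft,hls}), do not as written satisfy (H3) and (H2) respectively. The following example satisfies all four assumptions, and we can also follow the finite network.

Take $P=1$, $d=3$, $T=1$ and $g=\beta=0$. Write $x=(w,v,r)$, let $\varphi$ be the projection of $\R$ on $[-1,1]$, and set
\begin{equation}\label{eq:example}
f(x)=\big(0,\ \varphi(e^{2r}w),\ 0\big),\qquad b(x,z)=\big(2\varphi(z_2/2),\ 0,\ 0\big).
\end{equation}
Initially $w=0$, $v$ is uniform on $[-1,1]$, and $r$ is an independent exponential variable of mean one.

\begin{proposition}\label{prop:counter}
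This model satisfies {\rm(H1)--(H4)}. Its mean-field equation has at least three solutions with different laws. The law of a neuron in the network does not converge to the law of any mean-field solution, and two neurons do not become independent.
\end{proposition}

\begin{proof}
The function $f$ is bounded and locally Lipschitz, and $b$ is bounded and Lipschitz, so (H1)--(H4) hold. In both systems $r$ is constant in time, and $U=e^{-r}$ is uniform on $(0,1)$. Also $|v_t|\le2$ on $[0,1]$, so $2\varphi(v_t/2)=v_t$.

\smallskip\noindent\emph{The mean-field equation.} It reads $\dot w=\E v$, $\dot v=\varphi(w/U^2)$. Thus $w$ is deterministic, and the equation is equivalent to
\[
\ddot w=q(w),\qquad w(0)=\dot w(0)=0,\qquad\text{where}\quad q(w)=\int_0^1\varphi(w/u^2)\,du .
\]
The function $q$ is odd and equals $2\sqrt w-w$ on $[0,1]$. Differentiation shows that
\[
w(t)=0\qquad\text{and}\qquad w(t)=\pm\tfrac{64}{9}\sin^4(t/4)
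\]
are three solutions on $[0,1]$.

\smallskip\noindent\emph{The network.} All neurons share the same first coordinate $w_N$, which solves
\[
\ddot w_N=q_N(w_N),\qquad w_N(0)=0,\qquad\dot w_N(0)=s_N,
\]
with $q_N(w)=\av{\varphi(w/U_j^2)}$ and $s_N=\langle v_0^j\rangle$. Changing the signs of all the $v_0^j$ changes the sign of $w_N$, so the law of $w_N$ is symmetric. Let
\[
D_N=\sup_{0\le u\le1}\big|\av{\one_{\{U_j\le u\}}}-u\big|
\]
be the Kolmogorov-Smirnov statistic. By Kolmogorov's theorem $\sqrt N D_N$ converges in law, and $\sqrt N s_N$ converges in law to a nondegenerate Gaussian. Hence the event $|s_N|>8D_N^2$ has probability tending to one. We show that $|w_N(1)|>10^{-4}$ on this event.

By symmetry let $s_N>0$. As $q_N\ge0$ on $[0,\infty)$, we have $\dot w_N\ge s_N$ throughout, so $w_N\ge4D_N^2$ on $[\frac12,1]$. We may assume $w_N(1)\le1$. Then, on $[\frac12,1]$,
\[
\ddot w_N\ge\av{\one_{\{U_j\le\sqrt{w_N}\}}}\ge\sqrt{w_N}-D_N\ge\tfrac12\sqrt{w_N}.
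\]
The function $\psi(t)=(t-\frac12)^4/576$ satisfies $\ddot\psi=\frac12\sqrt\psi$. The difference $w_N-\psi$ has positive value and slope at $t=\frac12$, and is convex as long as it is positive. So it stays positive, and $w_N(1)>\psi(1)=1/9216>10^{-4}$.

It follows that each of the events $w_N(1)>10^{-4}$ and $w_N(1)<-10^{-4}$ has probability tending to $\frac12$. Since $w(1)$ is deterministic in every mean-field solution, no such solution is the limit in law. Finally, the bounded continuous function $h=\varphi(10^4w(1))$ on $\C$ satisfies $\E h(X^{i,N})=0$ and $\E\big[h(X^{i,N})h(X^{j,N})\big]\to1$ for any two neurons $i,j$.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

Localization is delicate for a mean-field equation because stopping a solution changes its law, and hence its coefficients. Lemma~\ref{lem:key} avoids this, since each neuron is stopped at its own time while neither input is stopped. The constant $C_R$ may grow arbitrarily fast with $R$, because it multiplies a quantity that is sent to zero first. Averaging \eqref{eq:key} over the neurons gives existence, and taking its expectation gives convergence. We need no continuity or contraction property of $\Phi$, no weak formulation and no change of probability space. The solution is strong from the outset, and the paths converge in probability.

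Without uniqueness, Theorem~\ref{thm:exist} still describes the possible limits. Neurons of one population are exchangeable. So, as in \cite[Proposition I.2.2]{sznitman}, for distinct $i_1,\dots,i_k$ and bounded continuous $h_1,\dots,h_k$,
\[
\E\prod_l h_l(X^{i_l,N})=\E\prod_l\int h_l\,d(\mu^N)^{p(i_l)}+O(1/N_{\min}).
\]
Every limit law of $k$ neurons is therefore a mixture $\int\nu^{p(i_1)}\otimes\dots\otimes\nu^{p(i_k)}\,\Pi(d\nu)$, with $\Pi$ supported in $\Sol$. Proposition~\ref{prop:counter} shows that the mixture can be nontrivial.

Condition (H5) is only one sufficient condition for uniqueness. Any other can be used for the first two conclusions of Theorem~\ref{thm:chaos}, but we claim no rate from uniqueness alone. Nor have we treated uniqueness for Hodgkin-Huxley networks, or the sign-preserving conductances of \cite{bfft}, whose square-root noise falls outside (H1). For these models we refer to \cite{bft}.

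\appendix
\section{Proof of uniqueness and of the rate under (H5)}\label{app}

This is Sznitman's computation \cite[Theorem I.1.4]{sznitman} in its one-sided form, as in \cite{bft,des}.

Fix $m\in\Sol$ and a neuron $i$ of population $\alpha$, and put $Y^i=Y^{i,m}$. Let $X^i$ solve \eqref{eq:one} with an input $\mu$ that is either deterministic or equal to $\mu^N$. Write $\Delta^i=X^i-Y^i$ and $d\Delta^i_t=\widehat F_t\,dt+\widehat G_t\,d\bW^i_t$, and set
\[
e^i_t(\mu,\nu)=\sum_\gamma\ \sum_{\Theta\in\{b_{\alpha\gamma},\beta_{\alpha\gamma}\}}\Big|\int\Theta(Y^i_t,z)\,(\mu^\gamma_t-\nu^\gamma_t)(dz)\Big|\le C(1+|Y^i_t|).
\]
Since $|\widehat G_t|^2$ is the sum of the squared norms of its blocks, (H5) and (H2$'$) give
\[
2\Delta^i_t\cdot\widehat F_t+2|\widehat G_t|^2\le C\big(|\Delta^i_t|^2+e^i_t(\mu,m)^2\big).
\]
Let $H_t$ be the integral of the right side over $[0,t]$. By It\^o's formula,
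\[
|\Delta^i_t|^2+\int_0^t|\widehat G_s|^2ds\le H_t+2\int_0^t(\Delta^i_s)^\top\widehat G_s\,d\bW^i_s .
\]
Stop at $\sigma=T\wedge\inf\{s:|X^i_s|+|Y^i_s|\ge R\}$. Taking expectations gives $\E\int_0^{t\wedge\sigma}|\widehat G_s|^2ds\le\E H_t$. For the bounded variable $Z=\sup_{s\le t\wedge\sigma}|\Delta^i_s|$, the Burkholder-Davis-Gundy and Young inequalities then give
\[
\E Z^2\le\E H_t+C\,\E\Big[Z\Big(\int_0^{t\wedge\sigma}|\widehat G_s|^2ds\Big)^{1/2}\Big]\le\tfrac12\E Z^2+C\,\E H_t .
\]
Letting $R\to\infty$, we obtain
\begin{equation}\label{eq:global}
\E\sup_{s\le t}|\Delta^i_s|^2\le C\int_0^t\E\big[|\Delta^i_s|^2+e^i_s(\mu,m)^2\big]ds .
\end{equation}
Let $u(t)$ be the maximum of the left side over the neurons of the network. It is bounded, by \eqref{eq:global} and Lemma~\ref{lem:tight}.

\medskip\noindent\emph{Uniqueness.} Take $\mu\in\Sol$. For $p(j)=\gamma$, the variables $X^j_s$ and $Y^j_s$ have laws $\mu^\gamma_s$ and $m^\gamma_s$. So (H2$'$) gives
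\[
e^i_s(\mu,m)\le C(1+|Y^i_s|)\max_j\E|\Delta^j_s| ,
\]
and $\E\,e^i_s(\mu,m)^2\le Cu(s)$ by Lemma~\ref{lem:tight}. Then \eqref{eq:global} yields $u(t)\le C\int_0^tu(s)\,ds$. Hence $u=0$ and $\mu=m$, which proves Theorem~\ref{thm:exist}(ii).

\medskip\noindent\emph{Rate.} Take $\mu=\mu^N$, and let $\bar\mu^N$ be the $P$-tuple of empirical measures of the $Y^j$. By (H2),
\[
e^i_s(\mu^N,m)\le C\sum_\gamma\av{|\Delta^j_s|}_\gamma+e^i_s(\bar\mu^N,m).
\]
The first term has mean square at most $Cu(s)$. The second is a sum of $2P$ terms $|\av{\zeta^j}_\gamma|$, where
\[
\zeta^j=\Theta(Y^i_s,Y^j_s)-\int\Theta(Y^i_s,z)\,m^\gamma_s(dz).
\]
By (H3) and Lemma~\ref{lem:tight}, $\E|\zeta^j|^2\le C$. If $j\neq k$, one of them, say $k$, differs from $i$. Then $\zeta^k$ is centered conditionally on $(Y^i,Y^j)$, so $\E[\zeta^j\cdot\zeta^k]=0$. Thus $\E\,e^i_s(\bar\mu^N,m)^2\le C/N_{\min}$, and \eqref{eq:global} becomes
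\[
u(t)\le C\int_0^tu(s)\,ds+\frac C{N_{\min}} .
\]
Gronwall's lemma gives $u(T)\le C/N_{\min}$, which completes the proof of Theorem~\ref{thm:chaos}. \qed

\end{document}
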